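# A square-root law for residual-based variance estimation over symmetric convex classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian regression on a fixed design, the slope heuristics estimates the noise variance nearly as accurately as the residuals of the best model of a collection (Arlot, 2019a). This article determines how much better any estimator can do. Let the signal lie in a compact, convex and symmetric class, and the variance in $[1,2]$. We prove that the slope heuristics, with a finite collection adapted to the class, attains the square root of the minimax root-mean-square error, up to a factor of order $(\log n)^2$. We then show that the square root is necessary. On an explicit polytope the variance can be estimated at rate $n^{-1/2}$, whereas every minimum of normalized, possibly penalized, residual sums of squares has an error of order at least $n^{-1/4}$. The same lower bound holds for the slope heuristics with threshold $n/2$ and any polynomial collection containing the full model. So the minimax optimality conjectured by Arlot does not hold for all symmetric convex classes. On this polytope, the rate $n^{-1/2}$ is attained by the slope heuristics with two non-nested models, and it is lost when the full model is added.

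## 1. Introduction

Most penalties used for model selection in regression are proportional to the noise variance, which is rarely known. The traditional remedy is to fit one large model and to normalize its residual sum of squares (Mallows, 1973). The result is biased upwards by the approximation error of that model, so the choice of the model matters. The slope heuristics of Birgé and Massart (2007) avoids this choice. It increases the constant in front of a penalty and records the value at which the selected dimension collapses.

Arlot (2019a, Proposition 3) proves that this value is a good variance estimator. Its error is that of the best residual estimator among the models of moderate dimension, up to a term involving the logarithm of the number of models. In Section 6.1 of that survey, he conjectures that the resulting bounds are minimax up to logarithms, as soon as the collection has polynomial size and minimax approximation errors. The conjecture follows examples of smoothness classes, and does not specify which classes of signals it covers.

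This guarantee compares the slope heuristics with other estimators built from residuals. It does not say how much is lost by working with residuals in the first place.

**Goals.** This article has two goals:

1. to bound from below the error of every estimator in terms of the error of the slope heuristics, for each compact, convex and symmetric class of signals (Section 2);
2. to build classes on which this bound is attained (Section 3).

**Contributions.** Let $\delta$ be the minimax error on such a class, with Gaussian noise of variance in $[1,2]$. Theorem 1 shows that the slope heuristics can achieve an error of order $(\log n)^2\sqrt\delta$. The collection depends on the class and may be exponentially large.

Theorem 2 shows that $\sqrt\delta$ cannot be improved, at any level of $\delta$ between order $n^{-1/2}$ and $1$. Its lower bound covers every infimum of normalized nonnegative quadratic criteria (Definition 1), however many criteria are used. It also covers the threshold version of the slope heuristics, when the collection contains $\mathbb R^n$ and is not too large. The proof writes a standard Gaussian vector as an element of the class plus a remainder whose conditional variance is below one in every direction.

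Finally, Proposition 1 shows that a polynomial gap already occurs in sparse linear regression with a Gaussian design matrix.

## 2. How much residual-based estimators can be improved

### 2.1. Framework

We observe
$$Y=F+\sigma\xi\in\mathbb R^n,\qquad n\ge2,$$
where $\xi$ is a standard Gaussian vector, $F$ belongs to a known set $K$, and $\sigma^2\in[1,2]$. The error of an estimator $\widehat C$ and the minimax error are
$$\mathcal E(\widehat C,K):=\sup_{F\in K,\ \sigma^2\in[1,2]}\Big(\mathbb E\big[(\widehat C-\sigma^2)^2\big]\Big)^{1/2},\qquad \mathcal E^\star(K):=\inf_{\widehat C}\mathcal E(\widehat C,K).$$

The set $K$ is symmetric if $K=-K$. Its Gaussian width is $w(K):=\mathbb E\sup_{x\in K}\langle\xi,x\rangle$. We write $\preceq$ for the positive semidefinite order and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The letters $\kappa$ and $c$ denote positive numerical constants that may change from line to line.

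### 2.2. The slope heuristics and residual-based estimators

Let $(S_m)_{m\in\mathcal M}$ be a finite collection of linear subspaces of $\mathbb R^n$, called models, with dimensions $D_m$ and orthogonal projections $\Pi_m$. When $D_m<n$, let
$$\widehat\sigma_m^2:=\frac{\|Y-\Pi_mY\|^2}{n-D_m}.$$
For a threshold $T$ with $\min_mD_m\le T<n$, the slope-heuristics estimator is
$$\widehat C_{\rm thr}(T):=\inf\{C\ge0: D_{\widehat m(C)}\le T\},\quad\text{where}\quad \widehat m(C)\in\operatorname*{argmin}_{m\in\mathcal M}\big\{\|Y-\Pi_mY\|^2+CD_m\big\}.$$
Arlot (2019a) analyzes it under the assumption
$$\mathbb R^n\text{ is one of the models.}\tag{HId}$$

**Lemma 1.** *Under* (HId), *$\widehat C_{\rm thr}(T)\ge\min\{\widehat\sigma_m^2:D_m\le T\}$. Equality holds if $\mathbb R^n$ is the only model of dimension larger than $T$.*

*Proof.* The criterion of a model with $D_m\le T$, minus that of $\mathbb R^n$, equals $(n-D_m)(\widehat\sigma_m^2-C)$. If $C$ is below the minimum, no such model is selected. If $C$ is above the minimum, $\mathbb R^n$ is not selected. ∎

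This motivates the following class of estimators.

**Definition 1.** An estimator is *residual-based* if it can be written
$$\widehat C=\inf_m\big\{\langle Y-t_m,\,B_m(Y-t_m)\rangle+\operatorname{pen}(m)\big\}\tag{1}$$
for a deterministic family, of any cardinality, of vectors $t_m$, real numbers $\operatorname{pen}(m)$ and matrices $B_m\succeq0$ with $\operatorname{tr}B_m=1$. We denote by $\mathcal E^{\rm res}(K)$ the infimum of $\mathcal E(\widehat C,K)$ over such estimators.

The condition $\operatorname{tr}B_m=1$ is the usual normalization: each quadratic term has mean $\sigma^2$ when $B_m(F-t_m)=0$. Definition 1 includes:

- each $\widehat\sigma_m^2$, the difference-based estimators, and the normalized residuals of linear smoothers;
- $\widehat C_{\rm thr}(T)$, in the equality case of Lemma 1;
- the minimal value of any penalized least-squares criterion $n^{-1}\|Y-t\|^2+\operatorname{pen}(t)$, such as the natural Lasso of Yu and Bien (2019).

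### 2.3. A lower bound for every symmetric convex class

**Theorem 1.** *For every non-empty compact, convex and symmetric set $K\subset\mathbb R^n$, there exist a finite collection satisfying* (HId) *and a threshold $T$, exceeded only by the dimension of $\mathbb R^n$, such that*
$$\mathcal E^{\rm res}(K)\le\mathcal E\big(\widehat C_{\rm thr}(T),K\big)\le\kappa\,(\log n)^2\sqrt{\mathcal E^\star(K)}.\tag{2}$$

**What Theorem 1 says about other estimators.** Read from right to left, Eq. (2) is a minimax lower bound. If the slope heuristics has error at least $e$ on $K$ for every collection and threshold, then every estimator has error at least $c\,e^2/(\log n)^4$.

**Comments on the collection.** The collection may be exponentially large, and its models may have dimension close to $n$. Theorem 1 is therefore not a consequence of Arlot's Proposition 3. We show in Section 3.2 that Eq. (2) fails for polynomial collections with a threshold proportional to $n$, and that $(\log n)^2$ cannot be replaced by a constant.

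### 2.4. Bibliographical remarks

**Lower bounds.** Hiding a random signal in the noise is the standard way to prove lower bounds for variance estimation (Spokoiny, 2002; Wang et al., 2008; Cai et al., 2009). The last two articles give the rate for Hölder classes on a regular grid, where it agrees with Arlot's bound up to a logarithm. Random designs are studied by Shen et al. (2020), Aronow and Lopatto (2026) and Dobriban et al. (2026), and bounded signals by Kotekal (2024). Shen (2026) finds the worst-case rate over known signal distributions with a given covering number. These results concern either a specific class or a worst case over classes, whereas Theorem 1 applies to each symmetric convex class separately.

**Upper bounds and tools.** Chatterjee (2015, Theorem 1.2) builds from an arbitrary norm an estimator of $\sigma$ whose error on the unit ball $K$ has a signal term of order $w(K)/n$. Step 4 below obtains a bound of the same form for the slope heuristics, after a projection. The main point of Theorem 1 is the converse: a small minimax error forces some projection of $K$ to have a small width. Step 2 uses trace duality and $K$-convexity in the manner of Figiel and Tomczak-Jaegermann (1979).

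### 2.5. Proof of Theorem 1

Let $\|\cdot\|_K$ be the gauge of $K$. It is a norm on the span of $K$, and equals $+\infty$ elsewhere. We use three classical facts.

- *Pisier's inequality* (Pisier, 1989, Theorem 2.5, combined with John's theorem). If $\phi:\mathbb R^n\to K$ is measurable and $u:=\mathbb E[\phi(\xi)\xi^\top]$, then $\mathbb E\|u\xi\|_K\le\kappa\log n$.
- *Sudakov's inequality* (Pisier, 1989, Chapter 5). A compact set $K'$ is covered by at most $\exp(\kappa\,w(K')^2/\rho^2)$ Euclidean balls of radius $\rho$ centered in $K'$.
- *Comparison.* If $vv^\top\preceq uu^\top$, then $\mathbb E\Phi(v\xi)\le\mathbb E\Phi(u\xi)$ for every convex $\Phi$. This is Jensen's inequality, since $u\xi$ has the law of $v\xi$ plus an independent centered vector.

The first inequality in Eq. (2) follows from Lemma 1. We prove the second one in four steps.

**Step 1: Gaussian priors.** Let $\delta\in(0,1]$, and let $P$ be an orthogonal projection such that
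$$\dim\ker P\le\frac1{2\delta^2}\qquad\text{and}\qquad \mathbb E\|P\xi\|_K\le\frac1{4\sqrt\delta}.\tag{3}$$
We claim that $\mathcal E^\star(K)\ge\delta/\sqrt8$.

Let $\xi'$ be an independent copy of $\xi$. Take $F=\sqrt\delta P\xi'$ if this vector lies in $K$, and $F=0$ otherwise. Let $Q_1$ be the law of $F+\xi$. By Markov's inequality, $Q_1$ is within $1/4$ of $\mathcal N(0,I_n+\delta P)$ in total variation.

Let $Q_0=\mathcal N(0,(1+\delta)I_n)$, which is the law of $Y$ for $F=0$ and $\sigma^2=1+\delta$. The Kullback–Leibler divergence of $Q_0$ from $\mathcal N(0,I_n+\delta P)$ is
$$\frac{\dim\ker P}2\big(\delta-\log(1+\delta)\big)\le\frac18.$$
By Pinsker's inequality, $Q_0$ and $Q_1$ are within $1/2$ in total variation. So every estimator satisfies
$$\mathcal E(\widehat C,K)^2\ge\frac12\int\big[(\widehat C-1)^2+(\widehat C-1-\delta)^2\big]\min(dQ_0,dQ_1)\ge\frac{\delta^2}8,$$
which proves the claim.

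From now on, let $\delta:=3\mathcal E^\star(K)$. The claim, applied with $P=0$ and $(2n)^{-1/2}$ in place of $\delta$, shows that $\delta>(2n)^{-1/2}$.

Suppose first that $\delta>1/4$. Take as models $\mathbb R^n$ and $N$ hyperplanes whose normals are equally spaced in a fixed plane, with $T=n-1$. Then $0\le\widehat C_{\rm thr}(T)\le(\pi/N)^2\|Y\|^2$. Since $K$ is bounded, the error is at most $3$ for $N$ large, which proves Eq. (2).

We may therefore assume $\delta\le1/4$. Let $r:=\lfloor1/(2\delta^2)\rfloor+1\le n$. Since $\delta/\sqrt8>\mathcal E^\star(K)$, no projection satisfies Eq. (3).

**Step 2: duality.** Consider the two compact convex sets of $n\times n$ matrices
$$\mathcal U:=\{u:\mathbb E\|u\xi\|_K\le1\},\qquad \mathcal B:=\{B:0\preceq B\preceq I_n/r,\ \operatorname{tr}B=1\}.$$

For $u\in\mathcal U$, the matrix $(u+u^\top)/2$ has at least $r$ eigenvalues not exceeding $4\sqrt\delta$. Otherwise, $\|ux\|\ge\langle ux,x\rangle>4\sqrt\delta$ for all unit vectors $x$ of a subspace of codimension at most $r-1$. Then $u$ has at least $n-r+1$ singular values above $4\sqrt\delta$, so $uu^\top\succeq16\delta P$ for a projection $P$ with $\dim\ker P\le r-1$. By comparison, $P$ would satisfy Eq. (3).

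It follows that $\min_{B\in\mathcal B}\operatorname{tr}(Bu)\le4\sqrt\delta$ for every $u\in\mathcal U$. By the minimax theorem, a single $B\in\mathcal B$ satisfies $\operatorname{tr}(Bu)\le4\sqrt\delta$ for all $u\in\mathcal U$.

Let $\phi(y)$ be a measurable maximizer of $\langle By,x\rangle$ over $x\in K$, and let $u=\mathbb E[\phi(\xi)\xi^\top]$. Then $\operatorname{tr}(Bu)=w(BK)$, and $u/(\kappa\log n)\in\mathcal U$ by Pisier's inequality. Hence
$$w(BK)\le\kappa\sqrt\delta\,\log n.\tag{4}$$

**Step 3: from $B$ to a projection.** Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $B$. They sum to one and are at most $1/r$, so $\sum_{j>r/2}\lambda_j\ge1/2$. Therefore some $j>r/2$ satisfies $j\lambda_j\ge1/(2+2\log n)$.

Let $P$ be the projection onto the first $j$ eigenvectors. Since $\lambda_j^2P\preceq B^2$, comparison gives $\lambda_jw(PK)\le w(BK)$. With Eq. (4), we get
$$\frac{w(PK)}j\le\kappa(\log n)^2\sqrt\delta\qquad\text{and}\qquad j>\frac1{4\delta^2}\ge4.\tag{5}$$

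**Step 4: the collection.** Let $w:=\max\{1,w(PK)\}$. By Sudakov's inequality, $PK$ is covered by balls of radius $\sqrt w$ with centers $x_1,\dots,x_N\in PK$, where $\log N\le\kappa w$. Let $L_m$ be a one-dimensional subspace of the range of $P$ containing $x_m$.

Take as models $\mathbb R^n$ and the spaces $\ker P\oplus L_m$, with $T=n-j+1$. By Lemma 1,
$$(j-1)\,\widehat C_{\rm thr}(T)=\min_{m\le N}\operatorname{dist}(PY,L_m)^2.$$

Fix $F\in K$. One of the vectors $h=PF-x_m$ satisfies $\|h\|^2\le w$. Also, each $V_m:=L_m+\mathbb R\,PF$ has dimension at most two, and $\operatorname{dist}(PY,L_m)\ge\operatorname{dist}(\sigma P\xi,V_m)$. Denoting by $\Pi_{V_m}$ the projection onto $V_m$, we obtain
$$-\sigma^2\max_{m\le N}\|\Pi_{V_m}\xi\|^2\ \le\ (j-1)\,\widehat C_{\rm thr}(T)-\sigma^2\|P\xi\|^2\ \le\ w+2\sigma|\langle h,\xi\rangle|.$$

Since $\mathbb P(\|\Pi_{V_m}\xi\|^2>t)\le e^{-t/2}$, the left side has $L^2$ norm at most $\kappa(1+\log N)\le\kappa w$. The right side also has $L^2$ norm at most $\kappa w$. Finally, $\|P\xi\|^2$ has mean $j$ and variance $2j$. Hence
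$$\mathcal E\big(\widehat C_{\rm thr}(T),K\big)\le\kappa\Big(\frac wj+\frac1{\sqrt j}\Big),$$
and Eq. (5) gives the result. ∎

## 3. Classes on which the square root is necessary

### 3.1. Construction

**Three families of sets.** The plane $\Gamma=\mathbb F_2^2$ has three nonzero linear forms, numbered $k=1,2,3$. A *$k$-line* is a level set of the $k$-th form. The two $k$-lines have two points each and partition $\Gamma$. For $k\ne l$, a $k$-line and an $l$-line have exactly one common point.

Fix an integer $g\ge0$, and let $\eta:=2^{-g}$. We view $\Gamma^g$ as the set of words of length $g$, and define its *$k$-sets* by induction. For $g=0$, the only $k$-set consists of the empty word. For $g\ge1$, a $k$-set is a set
$$J=\bigcup_{x\in\ell}\{x\}\times J_x,$$
where $\ell$ is a $k$-line and each $J_x$ is a $k$-set of $\Gamma^{g-1}$. By induction, a $k$-set has $2^g$ elements, and it meets every $l$-set with $l\ne k$ in exactly one word.

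Let $H_{k,g}\subset\mathbb R^{4^g}$ be the convex hull of the vectors of $[-1,1]^{\Gamma^g}$ that are supported on a $k$-set. By convexity and bilinearity,
$$\|u\|^2\le2^g\quad\text{and}\quad|\langle u,u'\rangle|\le1\qquad\text{for }u\in H_{k,g},\ u'\in H_{l,g},\ k\ne l.\tag{6}$$

**The class of signals.** Assume $n\ge3\cdot4^g$. Let $N:=\lfloor n/(3\cdot4^g)\rfloor$ and $p:=4^gN$, so that $n/6\le p\le n/3$. We split each $y\in\mathbb R^n$ as $(y^1,y^2,y^3,y^0)$, with $y^1,y^2,y^3\in\mathbb R^p$. Define
$$z_k:=\frac1{\sqrt3}\Big(\cos\frac{2\pi k}3,\ \sin\frac{2\pi k}3,\ 1\Big),\qquad A(u_1,u_2,u_3,u_0):=\Big(\sum_{k=1}^3z_k\otimes u_k,\ u_0\Big).$$
Since $\sum_kz_kz_k^\top=\operatorname{diag}(1/2,1/2,1)$, we have $I_n/2\preceq AA^\top\preceq I_n$. Our class is the symmetric polytope
$$K_g:=A\big(H_{1,g}^N\times H_{2,g}^N\times H_{3,g}^N\times[-1,1]^{n-3p}\big).$$

### 3.2. Upper and lower bounds

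**Theorem 2.** *There is a numerical constant $c>0$ such that the following holds for all $g\ge0$, $n\ge3\cdot4^g$ and $s\in[1,\eta^{-1/2}]$.*

*(a) For the collection made of the two models $\{y:y^1=y^2=0,\ y^0=0\}$ and $\{y:y^3=0,\ y^0=0\}$,*
$$\mathcal E^\star(sK_g)\le\mathcal E\big(\widehat C_{\rm thr}(p),sK_g\big)\le3s^2\eta^2+\frac{17}{\sqrt n}.$$

*(b) Every residual-based estimator $\widehat C$ satisfies at least one of the following:*

- *$\mathbb P(\widehat C\ge1+\eta/32)\ge c$ for $\sigma^2=1$ and some $F\in K_g$;*
- *$\mathbb P(\widehat C\le2-\eta/32)\ge c$ for $\sigma^2=2$ and $F=0$.*

*(c) If a collection satisfies* (HId) *and $\log\operatorname{card}\mathcal M\le c\,\eta^2(n-T)$, then for $\sigma^2=1$ and some $F\in sK_g$, with probability at least $c$,*
$$\widehat C_{\rm thr}(T)\ge\min_{D_m\le T}\widehat\sigma_m^2\ge1+\frac{s^2\eta}{32}.$$

Theorems 1 and 2 together give the square-root law.

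**Corollary 1.** *Let $34/\sqrt n\le\delta\le1$. With $K$ ranging over the non-empty compact, convex and symmetric subsets of $\mathbb R^n$,*
$$c\sqrt\delta\ \le\ \sup\big\{\mathcal E^{\rm res}(K):\mathcal E^\star(K)\le\delta\big\}\ \le\ \kappa(\log n)^2\sqrt\delta.$$

*Proof.* The upper bound is Theorem 1. For the lower bound, take the smallest $g$ with $\eta^2\le\delta/6$. Then $\eta^2>\delta/24$, so $3\cdot4^g<72/\delta\le n$. Apply (a) with $s=1$, and (b). ∎

**What Theorem 2 says about the conjecture.** Fix $\gamma>0$ and $\rho\in(0,1)$. Consider collections satisfying (HId), with at most $n^\gamma$ models, and thresholds $T\le\rho n$. Take $\eta$ of order $n^{-1/4}$ and $s=1$. The minimax error is then $O(n^{-1/2})$, while (c) gives an error at least $c\,n^{-1/4}$ for $n$ large. For $\gamma\ge2$, this applies in particular to a collection containing a best approximating subspace of each dimension. So the conjecture fails for this class. This does not contradict the known results for Hölder classes.

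The gap can be larger. Take $\eta$ a large multiple of $\sqrt{\log(n)/n}$, depending on $\gamma$ and $\rho$, and $s^2=1/\eta$. The minimax error is $O(\sqrt{\log(n)/n})$, and none of these collections gives a uniformly consistent estimator.

**Comments on assumption (HId).** One can always add $\mathbb R^n$ to a collection, but doing so has a cost here. For $\eta$ of order $n^{-1/4}$, the two models of (a) give the rate $n^{-1/2}$, because their approximation errors nearly cancel. Once $\mathbb R^n$ is added, the error is at least $c\,n^{-1/4}$ for $n$ large, by (c).

**Scope of the lower bounds.** Parts (b) and (c) hold with constant probability, so they also apply after the estimator is clipped to $[1,2]$. Part (c) covers $\widehat\sigma^2_{\widehat m}$ for any rule $\widehat m$ that selects among the models of dimension at most $T$. Part (b) needs no bound on the cardinality, but it needs the form (1). It does not cover, for instance, a residual sum of squares divided by estimated degrees of freedom.

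**A growing factor is needed in Theorem 1.** Lemma 4 below, with $g=0$ and $A=I_n$, gives $\mathcal E^{\rm res}([-1,1]^n)\ge c$. The minimax error for signals in $[-1,1]^n$ and bounded variance is $O(\log\log n/\log n)$ (Kotekal, 2024). So $(\log n)^2$ cannot be replaced by a constant in Eq. (2).

### 3.3. Sparse linear regression

The polytopes $K_g$ are designed to be extremal. A smaller polynomial gap appears in a familiar setting.

**Proposition 1.** *Let $g\ge1$, let $n$ be a multiple of $4^g$, and let $q:=2\eta n$. Let $X$ be an $n\times2n$ matrix with independent $\mathcal N(0,1/n)$ entries, and*
$$K_X:=\{X\beta:\|\beta\|_1\le q,\ \|\beta\|_\infty\le1\}.$$
*With probability at least $1-\kappa e^{-cq}$ over $X$,*
$$\mathcal E^{\rm res}(K_X)\ge c\,\eta\qquad\text{and}\qquad\mathcal E^\star(K_X)\le\kappa\Big(\eta^{3/2}\sqrt{\log(2/\eta)}+n^{-1/2}\Big).$$

Proposition 1 is proved in Appendix A.2.

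### 3.4. Bibliographical remarks

**Estimators.** An indefinite quadratic form is used for variance estimation by Dicker (2014), in linear regression with a random Gaussian design. The upper bound of Proposition 1 uses essentially his estimator, with a bound that is uniform in $\beta$ for a fixed $X$. Arlot (2019b, Theorem R.1) shows that, without (HId), the position of the dimension jump is governed by a difference of approximation errors. Part (a) exploits this effect.

Cai and Low (2005) show, for a related functional, that a single quadratic form can be suboptimal and that thresholding repairs it. In part (b), no minimization over normalized nonnegative forms repairs the loss. To our knowledge, this lower bound and the coupling behind it are new.

**Geometry.** The sets $H_{k,g}$ are polytopes of Hanner (1956). They are obtained by alternating $\ell_1$ and $\ell_\infty$ sums, as in Figiel et al. (1977). The one-point intersection property is modelled on that of the minterms and maxterms of a read-once formula (Karchmer et al., 1993).

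### 3.5. Proof of Theorem 2

We use the chi-square bounds of Laurent and Massart (2000, Lemma 1): for $x>0$,
$$\mathbb P\big(\chi^2_r\le r-2\sqrt{rx}\big)\le e^{-x},\qquad\mathbb P\big(\chi^2_r\ge r+2\sqrt{rx}+2x\big)\le e^{-x}.\tag{7}$$

**Step 1: proof of (a).** The two models have dimensions $p$ and $2p$. Comparing their criteria gives $\widehat C_{\rm thr}(p)=\max\{\widetilde C,0\}$, where
$$\widetilde C:=\frac{\|Y^1\|^2+\|Y^2\|^2-\|Y^3\|^2}p.$$
So it suffices to bound the error of $\widetilde C$. For $F=sA(u_1,u_2,u_3,u_0)\in sK_g$,
$$\|F^1\|^2+\|F^2\|^2-\|F^3\|^2=s^2\sum_{k,l=1}^3\frac{\cos(2\pi(k-l)/3)-1}3\langle u_k,u_l\rangle=-s^2\sum_{1\le k<l\le3}\langle u_k,u_l\rangle.$$

By Eq. (6), the bias of $\widetilde C$ is at most $3s^2N/p=3s^2\eta^2$ in absolute value. Eq. (6) also gives $\sum_{k=1}^3\|F^k\|^2\le3s^2N2^g\le3p$. So the variance of $\widetilde C$ is at most
$$\frac{12\sigma^2p+6\sigma^4p}{p^2}\le\frac{48}p\le\frac{288}n,$$
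which proves (a).

**Step 2: a random set that lowers the variance of all other coordinates.**

**Lemma 2.** *For all $k$ and $g$, one can couple a standard Gaussian vector $\zeta\in\mathbb R^{\Gamma^g}$ and a random $k$-set $J$ so that, conditionally on $J$:*

1. *the law of $\zeta$ is invariant under sign changes of its coordinates;*
2. *$\mathbb E[\zeta_i^2\mid J]=1-\eta/2+\frac12\mathbf 1_{i\in J}$ for every $i$;*
3. *$\operatorname{var}(\langle\zeta,Q\zeta\rangle\mid J)\le\kappa\|Q\|_{\rm HS}^2$ for every symmetric matrix $Q$.*

*Step 2.1: energy ratios.* Let $v$ be a word of length $j<g$. It is a prefix of $d_j:=4^{g-j}$ words of $\Gamma^g$, and we write $\zeta_v$ for the restriction of $\zeta$ to these words. For a $k$-line $\ell$, let
$$\rho_{v,\ell}:=\frac{2\sum_{x\in\ell}\|\zeta_{vx}\|^2}{\|\zeta_v\|^2}-1.$$
The two $k$-lines give opposite values, and $(1+\rho_{v,\ell})/2$ follows the $\mathrm{Beta}(d_j/4,d_j/4)$ law. So $\rho_{v,\ell}$ is symmetric, its second moment is $\nu_j:=2/(d_j+2)$, and its fourth moment is at most $3\nu_j^2$. By Hölder's inequality and $d_j\ge4$,
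$$\mathbb E|\rho_{v,\ell}|\ge\sqrt{\nu_j/3}\ge\tfrac23d_j^{-1/2}.$$

Define
$$\mu_j:=1+(2^j-1)\frac\eta2,\qquad\theta_j:=\frac{2^{j-1}\eta}{\mu_j},\qquad\alpha_j:=\frac{\theta_j}{\mathbb E|\rho_{v,\ell}|}.$$
Then $\theta_j\le\frac12d_j^{-1/2}$, so $\alpha_j\le1$. These values are chosen so that
$$\mu_0=1,\qquad\mu_j(1+\theta_j)=\mu_{j+1},\qquad\mu_j(1-\theta_j)=1-\frac\eta2,\qquad\mu_g=\frac32-\frac\eta2.\tag{8}$$

*Step 2.2: the coupling.* Given $\zeta$, choose a $k$-line $\ell_v$ for each word $v$ of length $j<g$, independently, with
$$\mathbb P(\ell_v=\ell\mid\zeta)=\frac{1+\alpha_j\operatorname{sign}\rho_{v,\ell}}2.$$
Let $J$ be the set of words $x_1\cdots x_g$ such that $x_{j+1}\in\ell_{x_1\cdots x_j}$ for all $j<g$. It is a $k$-set.

Fix a value of $J$. It determines the set $V$ of proper prefixes of its words, and the lines $\ell_v$ for $v\in V$. For $v\in V$, write $\rho_v:=\rho_{v,\ell_v}$, and let $|v|$ be the length of $v$. For $i\in\Gamma^g$, let $\chi_v(i)=0$ if $v$ is not a prefix of $i$. Otherwise, let $\chi_v(i)=1$ if the letter of $i$ following $v$ lies in $\ell_v$, and $\chi_v(i)=-1$ if it does not.

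Split the coordinates recursively into halves, first by $k$-lines and then by letters. Under the Gaussian law, $\|\zeta\|^2$ and the energy ratios at all these splits are independent, by the usual independence of sums and ratios of gamma variables. Each $\zeta_i^2$ is the product of $\|\zeta\|^2$ and of the ratios along the path to $i$. Hence
$$\zeta_i^2=R_i\prod_{v\in V}\big(1+\chi_v(i)\rho_v\big),\tag{9}$$
where the $\rho_v$ are independent of each other and of $(R_i)_i$. Taking expectations gives $\mathbb ER_i=1$.

By Bayes' formula, the density of $\zeta$ given $J$, with respect to the Gaussian law, is
$$\prod_{v\in V}\big(1+\alpha_{|v|}\operatorname{sign}\rho_v\big).\tag{10}$$
It depends only on the $|\zeta_i|$, which proves point 1.

*Step 2.3: second moments.* Eq. (9) and (10) give
$$\mathbb E[\zeta_i^2\mid J]=\prod_{v\in V}\big(1+\chi_v(i)\theta_{|v|}\big).\tag{11}$$
If $i\in J$, this product is $\mu_g$. If $i\notin J$ and its longest prefix in $V$ has length $j$, the product is $\mu_j(1-\theta_j)$. Point 2 now follows from Eq. (8). Point 3 is a similar computation, done in Appendix A.1.

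**Step 3: splitting a Gaussian vector into a signal and a smaller noise.** In the next two lemmas, $H\subset\mathbb R^{n'}$ is any product of polytopes $H_{k,j}$ with $j\le g$, and $A$ is any $n\times n'$ matrix with $\lambda I_n\preceq AA^\top\preceq I_n$ for some $\lambda>0$. We set $\Delta:=\lambda\eta/8$. Since $H_{k,0}=[-1,1]$, the class $K_g$ has the form $AH$, with $\lambda=1/2$ and $\Delta=\eta/16$.

**Lemma 3.** *There exist a random vector $U$ with finitely many values in $H$, and a random vector $Z$, such that $AU+Z$ is standard Gaussian and*
$$\mathbb P\big(\langle b,Z\rangle+\langle Z,BZ\rangle\le1-\Delta\ \big|\ U\big)\ge c_0$$
*for all $b\in\mathbb R^n$ and all $B\succeq0$ with $\operatorname{tr}B=1$. Here $c_0\in(0,1)$ is a numerical constant.*

*Proof.* Apply Lemma 2 independently to each factor of $H$. Let $\zeta\in\mathbb R^{n'}$ be the concatenated vector, and $J$ the union of the random sets. Let $\zeta',\xi',\xi''$ be further independent standard Gaussian vectors, and define
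$$G:=\tfrac12A(\zeta+\zeta')+\tfrac1{\sqrt2}(I_n-AA^\top)^{1/2}\xi'+\tfrac1{\sqrt2}\xi'',$$
$$U_i:=(2\pi)^{-1/2}\operatorname{sign}(\zeta_i')\,\mathbf 1_{i\in J},\qquad Z:=G-AU.$$
Then $G$ is standard Gaussian and $U\in H$. In the rest of the proof we condition on $U$, that is, on $J$ and on the signs of $\zeta'$ on $J$.

*Mean and covariance.* The vectors $\zeta$ and $\zeta'$ remain independent. By Lemma 2, $\zeta$ is centered with a diagonal covariance. The coordinates of $\zeta'$ are independent, with means $2U_i$ and variances $1-\frac2\pi\mathbf 1_{i\in J}$. Since $2/\pi>1/2$, the covariance of $\zeta+\zeta'$ is at most $(2-\eta/2)I_{n'}$. So $Z$ is centered, and its covariance $\Sigma$ satisfies
$$\Sigma\preceq I_n-\frac\eta8AA^\top\preceq(1-\Delta)I_n.$$
It is therefore enough to prove that $\mathbb P(W\le0)\ge c_0$ for the centered variable
$$W:=\langle b,Z\rangle+\langle Z,BZ\rangle-\operatorname{tr}(B\Sigma).$$
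Let $\omega^2:=\|b\|^2+\|B\|_{\rm HS}^2>0$.

*Upper bound on $\mathbb EW^2$.* The vector $Z$ is the image of $\Xi:=(\zeta,\zeta'-2U,\xi',\xi'')$ under a linear map of norm one. The vector $\Xi$ consists of independent centered pieces $\Xi_a$, namely the blocks of $\zeta$ and single coordinates, each with covariance at most $2I$. For a symmetric matrix $Q$ with blocks $Q_{aa'}$, point 3 of Lemma 2 gives
$$\operatorname{var}\langle\Xi,Q\Xi\rangle=\sum_a\operatorname{var}\langle\Xi_a,Q_{aa}\Xi_a\rangle+4\sum_{a<a'}\mathbb E\langle\Xi_a,Q_{aa'}\Xi_{a'}\rangle^2\le\kappa\|Q\|_{\rm HS}^2.$$
Hence $\mathbb EW^2\le\kappa\omega^2$.

*Lower bound on $\mathbb E|W|$.* The variable
$$W_0:=\mathbb E[W\mid\xi'']=\tfrac1{\sqrt2}\langle b,\xi''\rangle+\tfrac12\big(\langle\xi'',B\xi''\rangle-1\big)$$
has variance $\omega^2/2$. It is a Gaussian polynomial of degree two, so $\|W_0\|_{L^4}\le3\|W_0\|_{L^2}$ (Janson, 1997, Chapter 5). By the inequalities of Jensen and Hölder,
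$$\mathbb E|W|\ge\mathbb E|W_0|\ge\|W_0\|_{L^2}/9\ge\omega/13.$$

Since $W$ is centered, $\frac12\mathbb E|W|=\mathbb E[|W|\mathbf 1_{W\le0}]\le\big(\mathbb EW^2\ \mathbb P(W\le0)\big)^{1/2}$. The two bounds give the result. ∎

**Step 4: proof of (b).** Part (b) is the case $\Delta=\eta/16$ of the next lemma.

**Lemma 4.** *Let $\widehat C$ be residual-based. Either $\mathbb P(\widehat C\ge1+\Delta/2)\ge1/2$ for $\sigma^2=1$ and some $F\in AH$, or $\mathbb P(\widehat C\le2-\Delta/2)\ge c_0/2$ for $\sigma^2=2$ and $F=0$.*

*Proof.* Write $\widehat C=f(Y)$, where $f=\inf_mf_m$ and the $f_m$ are the criteria in Eq. (1). The function $f$ is upper semicontinuous, hence measurable. Take $(U,Z)$ from Lemma 3, independent of $\xi$, and let
$$Y_1:=AU+\xi,\qquad Y_2:=Y_1+Z.$$
Given $U$, the vector $Y_1$ is an observation with signal $AU$ and variance $1$. The vector $Y_2$ is an observation with signal $0$ and variance $2$.

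Fix a value of $(U,\xi)$ such that $f(Y_1)<1+\Delta/2$, and take $m$ with $f_m(Y_1)<1+\Delta/2$. Then
$$f(Y_2)\le f_m(Y_2)=f_m(Y_1)+\langle2B_m(Y_1-t_m),Z\rangle+\langle Z,B_mZ\rangle.$$
By Lemma 3, the right side is at most $2-\Delta/2$ with conditional probability at least $c_0$. Therefore
$$\mathbb P\big(f(Y_2)\le2-\Delta/2\big)\ge c_0\,\mathbb P\big(f(Y_1)<1+\Delta/2\big).$$
If the last probability is at least $1/2$, the second alternative holds. Otherwise, the first one holds for some value of $F=AU$. ∎

**Step 5: proof of (c).** Let $f(Y):=\min_{D_m\le T}\widehat\sigma_m^2$. This time, let
$$Y_1:=sAU+\xi,\qquad Y_2:=Y_1+sZ,$$
so that $Y_2\sim\mathcal N(0,(1+s^2)I_n)$. Apply Lemma 3 as in Step 4, with the model that attains $f(Y_1)$. With probability at least $c_0$,
$$f(Y_2)\le f(Y_1)+s^2(1-\Delta).$$

By Eq. (7) and the union bound, with probability at least $1-c_0/2$,
$$f(Y_2)\ge(1+s^2)\Bigg(1-2\sqrt{\frac{\log(2\operatorname{card}\mathcal M/c_0)}{n-T}}\Bigg)\ge(1+s^2)\Big(1-\frac\Delta4\Big).$$
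The last inequality holds when the constant $c$ in the assumption is small enough, since $\operatorname{card}\mathcal M\ge2$.

Both events occur with probability at least $c_0/2$. Since $s\ge1$, they imply
$$f(Y_1)\ge1+s^2\Delta/2=1+s^2\eta/32.$$
The same probability bound then holds for some fixed value $F=sAU\in sK_g$. Lemma 1 concludes the proof. ∎

## 4. Conclusion and open problems

On compact symmetric convex classes, leaving residual-based estimators can at best square the error, up to logarithms, and some classes allow this full gain. Three questions remain.

**The logarithmic factor.** The smallest factor that can replace $(\log n)^2$ in Theorem 1 is at least of order $\sqrt{\log n/\log\log n}$. Our proof loses one logarithm in Pisier's inequality and another in Step 3.

**Collections of intermediate size.** Theorem 1 allows exponentially many models, and Theorem 2 shows that polynomially many can fail to give consistency. We do not know the exact worst-case error for a prescribed value of $\log\operatorname{card}\mathcal M$ between these two regimes.

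**Model selection.** Our results concern the estimation of $\sigma^2$ only. It would be interesting to know when the extra accuracy given by non-nested models improves the risk of the selected estimator.

## Appendix A. Remaining proofs

### A.1. Proof of point 3 of Lemma 2

We keep the notation of Step 2 in Section 3.5. Fix two words $i,i'$. For $v\in V$ of length $j$, write $\chi=\chi_v(i)$ and $\chi'=\chi_v(i')$. By symmetry of $\rho_v$,
$$\mathbb E\big[(1+\chi\rho_v)(1+\chi'\rho_v)(1+\alpha_j\operatorname{sign}\rho_v)\big]=1+\chi\chi'\nu_j+(\chi+\chi')\theta_j.$$
So Eq. (9) and (10) give
$$\mathbb E[\zeta_i^2\zeta_{i'}^2\mid J]=\mathbb E[\zeta_i^2\zeta_{i'}^2]\prod_{v\in V}\varphi_v,\qquad\varphi_v:=1+\frac{(\chi+\chi')\theta_j}{1+\chi\chi'\nu_j}.$$
By Eq. (11), the product of the two conditional means is $\prod_v\psi_v$, where $\psi_v:=(1+\chi\theta_j)(1+\chi'\theta_j)$.

If $\chi\chi'=0$, then $\varphi_v=\psi_v$. Otherwise,
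$$|\varphi_v-\psi_v|\le\theta_j^2+2\theta_j\nu_j\le2/d_j.$$
Both $\varphi_v$ and $\psi_v$ lie between $0$ and $(1+|\chi|\theta_j)(1+|\chi'|\theta_j)$. These upper bounds are at least one, and their product over $v$ is at most $\mu_g^2\le9/4$. Hence $\mathbb E[\zeta_i^2\zeta_{i'}^2\mid J]\le7$ for all $i,i'$. For $i\ne i'$, a telescoping sum gives
$$\big|\operatorname{cov}(\zeta_i^2,\zeta_{i'}^2\mid J)\big|\le5\sum_{v\in V}\frac{|\chi_v(i)\chi_v(i')|}{d_{|v|}}.$$

By point 1, the off-diagonal terms of $\langle\zeta,Q\zeta\rangle$ for distinct unordered pairs are uncorrelated with each other and with the diagonal terms. Writing $i\succ v$ when $v$ is a prefix of $i$, we obtain
$$\operatorname{var}(\langle\zeta,Q\zeta\rangle\mid J)\le14\|Q\|_{\rm HS}^2+5\sum_{v\in V}\frac1{d_{|v|}}\Big(\sum_{i\succ v}|Q_{ii}|\Big)^2.\tag{12}$$

Let $\tau(i)$ be the length of the longest prefix that $i$ shares with a word of $J$. For $v\in V$ of length $j$ and $0\le h\le g-j$, exactly $2^{-h}d_j$ words $i\succ v$ satisfy $\tau(i)\ge j+h$. Since $\sum_{h\ge0}2^{-h/2}\le4$, it follows that $\sum_{i\succ v}2^{(\tau(i)-j)/2}\le4d_j$. By the Cauchy–Schwarz inequality,
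$$\frac1{d_j}\Big(\sum_{i\succ v}|Q_{ii}|\Big)^2\le4\sum_{i\succ v}Q_{ii}^2\,2^{-(\tau(i)-j)/2}.$$
Each word $i$ has at most one prefix in $V$ of each length $j\le\tau(i)$, and none of greater length. So the sum over $v$ in Eq. (12) is at most $16\sum_iQ_{ii}^2$. ∎

### A.2. Proof of Proposition 1

By Davidson and Szarek (2001, Theorem II.13), the $n$ singular values of $X$ lie in $[\sqrt2-1-t,\sqrt2+1+t]$ with probability at least $1-2e^{-nt^2/2}$. Together with Eq. (7), this shows that, with probability at least $1-\kappa e^{-cn}$,
$$I_n/9\preceq XX^\top\preceq9I_n\qquad\text{and}\qquad\|X\|_{\rm HS}^2\le5n/2.\tag{13}$$

**Lower bound.** Let $H$ be the product of $2n/4^g$ copies of $H_{1,g}$. Its elements satisfy $\|u\|_1\le q$ and $\|u\|_\infty\le1$, so $(X/3)H\subset K_X$. On the event (13), Lemma 4 applies with $A=X/3$ and $\lambda=1/81$. It gives $\mathcal E^{\rm res}(K_X)\ge c\eta$.

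**Upper bound.** Let $B:=3I_n-XX^\top$ and $Q:=X^\top BX$. For a fixed unit vector $\beta$, rotation invariance gives
$$\langle\beta,Q\beta\rangle=a(3-a-a'),$$
where $a=\|X\beta\|^2$, and $na$ and $na'$ are independent chi-square variables with $n$ and $2n-1$ degrees of freedom. On the event (13), $a\le9$.

For each set of $2q$ coordinates, take a $1/4$-net of the corresponding unit sphere, with at most $9^{2q}$ points. The logarithm of the total number of points is at most $\kappa q\log(2/\eta)$. Apply Eq. (7) to $n(a+a')$ at each point, and use the union bound. With probability at least $1-\kappa e^{-cq}$, Eq. (13) holds and every $2q\times2q$ principal submatrix of $Q$ has norm at most $\kappa\sqrt{\eta\log(2/\eta)}$.

The set $\{\|\beta\|_1\le q,\ \|\beta\|_\infty\le1\}$ is the convex hull of the vectors of $\{-1,0,1\}^{2n}$ with at most $q$ nonzero entries. By bilinearity,
$$\sup_{F\in K_X}|\langle F,BF\rangle|\le\kappa\,q\sqrt{\eta\log(2/\eta)}.$$
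By Eq. (13), $\operatorname{tr}B\ge n/2$, the norm of $B$ is at most $6$, and $\|F\|^2\le9q\le9n$ on $K_X$. So the estimator $\langle Y,BY\rangle/\operatorname{tr}B$ has a bias at most $\kappa\eta^{3/2}\sqrt{\log(2/\eta)}$ in absolute value, and a variance at most $\kappa/n$. ∎
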